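# Computational Limits of Conditional Shapley Feature Importance under Vine Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Shapley importance requires the law of the features given an arbitrary coalition. This law is explicit under a Gaussian copula, and simplified vines have been proposed as a flexible replacement that remains tractable. We ask which pair-copulas can be added to the Gaussian family without losing tractability. Under the learning-with-errors assumption, none can. Fix any non-Gaussian bivariate copula with a density, however close to independence. Consider vines built from it and from weak Gaussian pair-copulas, and the predictor $\operatorname{sign}(x_1)$. No polynomial-time algorithm can decide whether the first feature carries less than 1% or more than 99% of the conditional SAGE importance, even when the vine is known exactly. Under a mild smoothness condition the same holds for D-vines, with unrestricted Gaussian parameters. Consequently, every valid polynomial-time 95% interval has expected length almost 90% of the parameter range on some vine. Polynomial-time conditional samplers must also fail on some vines, even at typical data points.

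## 1 Introduction

Shapley effects and SAGE values divide the predictive variance of a model among its features (Owen, 2014; Song et al., 2016; Covert et al., 2020). In the *conditional* formulation (Aas et al., 2021a), the features outside a coalition are drawn from their law given those inside it. Random permutations dispose of the exponential number of coalitions. The remaining cost is that of conditional sampling.

Gnasso (2026) builds confidence intervals for conditional SAGE on such a sampler. The experiments there use a Gaussian copula, whose bias is bounded through a Kullback–Leibler divergence. Simplified vines are offered as a way to remove this bias at a cost polynomial in the number $p$ of features, counting $O(p^2)$ operations per conditional draw.

That count applies to the $p(p+1)/2$ coalitions compatible with the vine structure, and several methods address the others. Aas et al. (2021b) fit a large collection of D-vines. Cheng et al. (2025) select a vine for a prespecified conditioning set. Hanebeck et al. (2025) run Hamiltonian Monte Carlo. These works leave open whether an efficient general algorithm exists. Gaussian vines are easy for every coalition, so one might hope that at least some mild non-Gaussian families can be admitted at polynomial cost.

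Existing lower bounds do not settle this. Van den Broeck et al. (2021) show that comparing a local SHAP value with a threshold is NP-hard under naive Bayes laws. Conditioning is easy in those models, however, so sampling attains any fixed accuracy. Dagum and Luby (1993) prove that approximate inference in Bayesian networks is hard, with both the local kernels and the evidence chosen adversarially. Closest to our work, Gupta et al. (2024) rule out posterior sampling at typical observations, using a prior designed around a one-way function. In our problem the only nonlinear component is one prescribed copula. The coalition is also random, so no variable can be declared latent. We know of no earlier hardness result for conditioning in vines.

We make three contributions. Theorem 1 reduces a lattice problem to conditional SAGE, for *every* non-Gaussian pair-copula with a density. Theorem 2 extends the reduction to D-vines. Theorem 3 derives lower bounds for estimators, confidence intervals and conditional samplers. A complementary result, Theorem 4, bounds how far from Gaussian a hard law must be.

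Several ingredients come from elsewhere. Hiding a short lattice vector in noise is due to Goldreich and Goldwasser (2000). Recovering a group orbit from polynomial invariants is the theme of Bandeira et al. (2023). Our masks are a Gaussian form of additive secret sharing, and the merging of vines is studied by Cooke et al. (2015). The conclusion resembles the principle of Lloyd and Braunstein (1999) that Gaussian operations plus one nonlinearity are universal for quantum computation.

Section 2 fixes notation and Section 3 describes the construction. Section 4 gives the results with proof sketches, and Section 5 discusses their scope. Complete proofs are in the supplement.

## 2 Background

Let $X=(X_1,\dots,X_p)$ have law $P$ with standard normal margins. For a predictor $f$, write $v_S=\mathbb E[f(X)\mid X_S]$. We denote total variation by $d_{\rm TV}$ and Kullback–Leibler divergence by $\mathrm{KL}$.

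### 2.1 The conditional SAGE parameter

With $V(S)=-\mathbb E[(f(X)-v_S)^2]$, the importance of feature $j$ is
$$
\Psi_j(P)=\mathbb E_S\,[V(S\cup\{j\})-V(S)].
$$
Here $S$ follows the *Shapley law*: draw $t$ uniformly from $[0,1]$, then include each feature other than $j$ independently with probability $t$ (Owen, 1972). Among any $T$ fixed features other than $j$, the number included is uniform on $\{0,\dots,T\}$.

Our lower bounds use the one-split tree $f(x)=\operatorname{sign}(x_1)$. Its importances are non-negative and sum to one. Put $F=\operatorname{sign}(X_1)$ and $\operatorname{mse}(Z)=\mathbb E[(F-\mathbb E[F\mid Z])^2]$. Then
$$
\Psi_1(P)=\mathbb E_S\operatorname{mse}(X_S).\tag{1}
$$
Since $\operatorname{mse}$ is an infimum of expected losses with values in $[0,4]$,
$$
|\operatorname{mse}_P(Z)-\operatorname{mse}_{P'}(Z)|\le 4\,d_{\rm TV}(P,P')\tag{2}
$$
for any two laws $P,P'$ of $(F,Z)$. Moreover,
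$$
1-\operatorname{mse}(Z)\le\mathbb E\big|\mathbb E[F\mid Z]\big|=d_{\rm TV}\big((F,Z),(-F,Z)\big).\tag{3}
$$

### 2.2 Vines and lattice problems

A regular vine is a sequence of trees, the first of which is on the features. The edges of each tree are the vertices of the next. Two of them may be joined only if they share an endpoint (the *proximity condition*). We identify each vertex or edge with the set of features below it, and call these sets *nodes*. An edge joins sets $D\cup\{a\}$ and $D\cup\{b\}$, and is written $(a,b\mid D)$. In a D-vine the nodes are the intervals of a linear order.

A law with a density is a *simplified vine* if, on each edge, the copula of $(X_a,X_b)$ given $X_D=x_D$ is free of $x_D$. These pair-copulas and the margins determine the law (Bedford and Cooke, 2002). A nondegenerate Gaussian law is a simplified vine on every structure, with the partial correlations as parameters.

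For a bivariate copula $C$, let $\mathcal V(C)$ be the class of simplified vines whose pair-copulas are either Gaussian or equal to $C$. Independence counts as Gaussian, and $C$ may take its arguments in either order. Let $\mathcal D(C)$ be the D-vines in this class. An algorithm receives the structure, the positions of $C$, and the Gaussian parameters as rational numbers.

Write $\|x\|$ for the distance from $x$ to the nearest integer, maximized over coordinates when $x$ is a vector. Let $q$ be a power of two. A matrix $A\in\mathbb Z_q^{m\times d}$ is

- *$\nu$-close* if $\|As/q\|\le\nu$ for some $s\in\mathbb Z_q^d$ with $s_1=1$;
- *far* if $\|As/q\|\ge1/4$ for all nonzero $s\in\mathbb Z_q^d$.

## 3 Methods

Fix a non-Gaussian copula $C$ with a density, and a number $\varepsilon$ such that $1/\varepsilon\ge20$ is an integer. We encode $A$ in a vine. A typical coalition will nearly determine $F$ when $A$ is far, and be nearly independent of $F$ when $A$ is close.

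### 3.1 A probe built from one pair-copula

Let $(U,V)$ have copula $C$ and standard normal margins. Near the origin write
$$
K(x,t)=\log\mathbb E\,e^{xU+tV}-\frac{x^2+t^2}{2}=\sum_{i,j\ge1}\kappa_{ij}\frac{x^it^j}{i!\,j!}.
$$
Some $\kappa_{kr}$ with $\max(k,r)\ge3$ is nonzero. This is a case of Marcinkiewicz's theorem, with a short direct proof. If it failed, the real-analytic function $K$ would be a polynomial on $\mathbb R^2$. The Jensen and Cauchy–Schwarz inequalities give $|K|\le(x^2+t^2)/2$, so $K=\kappa_{11}xt$ and $C$ would be Gaussian. Interchanging $U$ and $V$ if necessary, fix $k\ge3$ and $r\ge1$ with $\kappa_{kr}\ne0$. Assume $q>k$.

Identify $\mathbb C^k$ with $\mathbb R^{2k}$. For $\omega\in\{\pm1,\pm\mathrm i\}$, let $\mathcal Z_\omega$ be the set of $k$-tuples of $q$-th roots of unity with product $\omega$. It has $N=q^{k-1}$ elements. Let $B$ be the $N\times2k$ matrix with rows $a_\zeta=\sqrt{2/N}\,\zeta$, for $\zeta\in\mathcal Z_\omega$. Section S1 shows that $B^\top B=I$.

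Given a small $\lambda>0$, an *$\omega$-probe* of $w\in\mathbb C^k$ is generated in three steps.

1. Draw $U=(U_\zeta)\sim\mathcal N(\lambda Bw,\ I-\lambda^2BB^\top)$.
2. Independently for each $\zeta$, draw $V_\zeta$ given $U_\zeta$ according to $C$.
3. Return $Y=\varepsilon N^{-1/2}\sum_\zeta V_\zeta+\sqrt{1-\varepsilon^2}\,\xi$, where $\xi$ is a fresh standard normal variable.

When $w$ is standard Gaussian in $\mathbb R^{2k}$, the pairs $(U_\zeta,V_\zeta)$ are i.i.d. with copula $C$, and $Y$ is standard normal. We show that repeated probes reveal the product $\Pi(w)=w_1\cdots w_k$. Yet their law is exactly unchanged when $w$ is multiplied coordinatewise by an element of $\mathcal Z_1$.

### 3.2 The visible model

Represent the entries of $A$ in $\{1,\dots,q\}$. We define a set of *sites*, each carrying an integer linear form $\ell_v(s)$. There are $d$ input sites, with forms $s_1,\dots,s_d$, and $k-2$ ground sites, with form zero.

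Build one chain for each of the forms
$$
(As)_i\quad(i\le m),\qquad qs_j\quad(j\le d),\qquad (q/2)s_1 .
$$
A chain starts at the first ground site and adds one input at a time, in at most $qd$ steps. Each step creates a *derived* site with $k-1$ parents: the previous site of the chain, the input being added, and the other $k-3$ ground sites. Its form is the sum of its parents' forms.

The ends of the first $m$ chains are the *outputs*. The ends of the next $d$ chains, together with the ground sites, are the *anchors*. The end of the last chain is the *target*, written $*$. Let $n_0$ be the number of sites.

Attach independent variables $W_v\in\mathbb C$ to the sites, with independent standard normal real and imaginary parts. Set $X_1=\operatorname{Re}W_*$. For a derived site, let $W_{[v]}\in\mathbb C^k$ list $\overline{W_v}$ and the variables of its parents. A *reading* of a real coordinate $H$ of $W$ is $\lambda H+\sqrt{1-\lambda^2}\,\xi$. Put
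$$
T'=\lambda^{-2k-2},\qquad T=\frac{24n_0T'}{\varepsilon},\qquad T_0'=\frac{256m}{\varepsilon\lambda^2},\qquad T_0=\frac{8mT_0'}{\varepsilon},
$$
with $\lambda$ specified in (S1). The *visible* variables are generated independently given $W$, in the following batches:

- $T$ $\omega$-probes of $W_{[v]}$, for each derived site and each $\omega$;
- $T$ readings of each real coordinate of each anchor;
- $T_0$ readings of each real coordinate of each output.

Let $\Psi_1^{\rm vis}$ be the importance of $X_1$ when the other features are just the visible variables.

### 3.3 Masking the hidden variables

To obtain a vine, we must also represent the remaining real coordinates of $W$, and all the $U_\zeta$ and $V_\zeta$. Call these $n_H$ variables *hidden*. A random coalition must not reveal them.

Put $\tau=\varepsilon/n_H$, and let $L$ be the least integer for which $\delta=(1-\tau^2)^{L/2}\le\tau^2$. Replace each hidden $H$ by $L+1$ features: fresh standard normal *masks* $R_1,\dots,R_L$, and the *carrier*
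$$
\widetilde H=\tau\sum_{l=1}^L(1-\tau^2)^{(l-1)/2}R_l+\delta H.\tag{4}
$$
The feature vector consists of $X_1$, the visible variables, the masks and the carriers. All its margins are standard normal.

## 4 Theory

The results use the following conditions.

**Assumption 1 (Pair-copula).** $C$ has a density and is not Gaussian.

**Assumption 2 (Smoothness, for D-vines only).** There is a constant $c$ such that, for all small $a>0$, both inverse $h$-functions (conditional quantile functions) of $C$ are $a^{-c}$-Lipschitz on $[a,1-a]^2$.

The closed-form inverse $h$-functions of the Frank, Student $t$ and positive-parameter Clayton copulas satisfy Assumption 2.

**Assumption 3 (Learning with errors).** Let $q$ be the power of two in $[d^3,2d^3)$, and let $m=2d\log_2q$. Draw $A'\in\mathbb Z_q^{m\times(d-1)}$ and $s'\in\mathbb Z_q^{d-1}$ uniformly. Let $e$ have i.i.d. rounded $\mathcal N(0,d^2)$ entries. As $d\to\infty$, every randomized polynomial-time test has vanishing advantage in distinguishing $[A's'+e\mid A']$ from a uniform matrix.

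Assumption 3 is standard in cryptography. An efficient test would yield an efficient quantum algorithm for approximating worst-case lattice problems within a polynomial factor (Regev, 2009; Peikert et al., 2017). Theorems 1 and 2 do not use it.

### 4.1 Reduction from lattices

**Theorem 1 (Regular vines).** *Let Assumption 1 hold, fix $\varepsilon$ as in Section 3, and put $\nu=\varepsilon^2/(300m^{3/2})$. There is a deterministic algorithm, running in time polynomial in $m,d,q$, that maps $A\in\mathbb Z_q^{m\times d}$ with $q>k$ to a vine $P_A\in\mathcal V(C)$ satisfying*
$$
A\text{ far}\ \Rightarrow\ \Psi_1(P_A)\le6\varepsilon,\qquad
A\ \nu\text{-close}\ \Rightarrow\ \Psi_1(P_A)\ge1-6\varepsilon.\tag{5}
$$
*Every Gaussian pair-copula of $P_A$ has correlation in $[-\varepsilon,\varepsilon]$.*

*Sketch.* Rotate each $W_v$ by $\ell_v(s)/q$ of a turn. This preserves the laws of all probes and anchor readings. If $A$ is close, one such rotation flips $F$ and barely moves the outputs. If $A$ is far, the visible variables determine the target's phase. The masks change $\Psi_1$ by at most $2\varepsilon$. The law is a tree of D-vine blocks, which merge into one vine. The full proof is in Section S1.

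**Theorem 2 (D-vines).** *Under Assumptions 1 and 2 there is such an algorithm with $P_A\in\mathcal D(C)$ satisfying (5), without the restriction on the Gaussian correlations.*

*Sketch.* Walk along each branch of the tree and back, creating near-copies of the hidden variables on the return. The full proof is in Section S2.

### 4.2 Estimation, coverage and sampling

**Theorem 3 (Lower bounds).** *Let Assumptions 1 and 3 hold, and fix $\varepsilon_0>0$. The following hold for randomized polynomial-time algorithms that are given $P\in\mathcal V(C)$.*

*(a) No algorithm estimates $\Psi_1(P)$ within $1/2-\varepsilon_0$, with probability at least $2/3$, for every $P$.*

*(b) An interval that covers $\Psi_1(P)$ with probability at least $1-\alpha$ for every $P$ has expected length at least $1-2\alpha-\varepsilon_0$ for some $P$.*

*(c) Suppose that unconditional draws from these vines can be generated in polynomial time, to any requested number of digits. Let $X\sim P$, and let $S$ follow the Shapley law for feature 1. Every regression routine $\hat v(S,X_S)$ has $\mathbb E(\hat v-v_S)^2\ge1-\varepsilon_0$ for some $P$. Every sampler for $X_{-S}\mid X_S$ has mean total-variation error at least $1/2-\varepsilon_0$ for some $P$.*

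*Under Assumption 2 the same statements hold for $\mathcal D(C)$.*

*Sketch.* With high probability, the two matrices in Assumption 3 are respectively close and far. Any of the excluded algorithms would distinguish them. The full proof is in Section S3.

*Remark 1 (Sharpness).* The constant estimate $1/2$ has error at most $1/2$, and the routine $\hat v=0$ has risk at most one. In the worst case, polynomial time improves on neither. When $P$ can be simulated, a polynomial-size sample does not help, because the algorithm could generate it itself.

*Remark 2 (Dichotomy).* For a Gaussian vine, $\Psi_1=1-\frac2\pi\,\mathbb E_S\arcsin R_S^2$, where $R_S^2$ is the squared multiple correlation of $X_1$ on $X_S$. Sampling coalitions estimates this in polynomial time. Now take any catalogue of pair-copulas with densities that includes the Gaussian family. Under Assumption 3, $\Psi_1$ is efficiently approximable over all its vines if and only if the catalogue contains nothing else.

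### 4.3 Distance from the Gaussian class

**Theorem 4 (Kullback–Leibler range).** *(a) Let $|f|\le1$, and let $P_G$ be a given Gaussian law with $\mathrm{KL}(P\|P_G)\le D_0$. Suppose that we can draw from $P$, and evaluate its density and $f$. Then any $\Psi_j$ can be estimated within $\varepsilon_0$, with probability at least $2/3$, using $e^{O((D_0+1)/\varepsilon_0)}$ such operations and Gaussian conditional draws.*

*(b) For every $\gamma>0$, Theorem 3 remains true for the vines in $\mathcal V(C)$ truncated at level $p^\gamma$. If $C$ has finite divergence from independence, one may also require $\mathrm{KL}(P\|P_G)\le p^\gamma$ for a given Gaussian law $P_G$.*

*Sketch.* Part (a) is importance resampling, with the exponential dependence on divergence familiar from Chatterjee and Diaconis (2018). Part (b) follows by appending independent features. The full proof is in Section S4.

## 5 Discussion and Limitations

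*Scope.* The lower bounds average over data points and coalitions, but are worst-case over vines. The polynomial in the reduction has large degree, depending on $C$. The results therefore say nothing about applications with eight features, and we report no simulations. They do not bear on the fixed-dimension asymptotics of Gnasso (2026). Under Assumption 3, they do rule out the general polynomial cost stated there for vines, whatever sampler is used.

*The hardness assumption.* Theorem 3 is conditional on learning with errors. We do not claim NP-hardness.

*Weak edges and collinearity.* In Theorem 1 every pair-copula may be close to independence. Inspecting the strength of single edges therefore cannot certify tractability. Many weak edges add up, however, and each carrier is nearly collinear with its masks. Hardness under a well-conditioned correlation matrix remains open.

*Other classes.* Multivariate $t$ laws and Gaussian mixtures have explicit conditionals. They escape the dichotomy because their pair-copulas cannot be assigned freely. We have not treated canonical vines, or catalogues that omit the Gaussian family. At fixed accuracy, Theorem 4 also leaves a gap between divergence $O(\log p)$, which is easy, and $p^\gamma$, which is hard.

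# Supplementary Materials

## S1 Proof of Theorem 1

Define
$$
\beta=4\kappa_{kr}N(2N)^{-k/2}(\varepsilon/\sqrt N)^r,\quad c_1=2+\frac{12\,r!}{\beta^2},\quad
\eta=\frac{\varepsilon}{128kqd^2},\quad u=\frac{\varepsilon}{8n_0}.
$$
Choose a polynomially bounded integer $1/\lambda$ such that
$$
\lambda^2\le\frac{\varepsilon\eta^2u^k}{32n_0c_1}.\tag{S1}
$$
In particular $2k\lambda^2\le\varepsilon^2$. The algorithm needs to know only $k$, $r$ and a positive lower bound on $|\kappa_{kr}|$. Since $L=O(\tau^{-2}\log(1/\tau))$, the number of features is polynomial in $m,d,q$.

*Step 1: symmetry of a probe.* For $n\in\mathbb Z^k$, the sum $\sum_{\zeta\in\mathcal Z_\omega}\prod_l\zeta_l^{n_l}$ equals $N\omega^{n_1}$ if all the $n_l$ are congruent modulo $q$, and is zero otherwise. When $\sum_l|n_l|\le k<q$, the first case forces $n=0$ or $n=\pm(1,\dots,1)$.

For $z\in\mathbb C^k$, expand $M_{i,\omega}(z)=\sum_\zeta\langle a_\zeta,z\rangle^i$ using
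$$
\langle a_\zeta,z\rangle=(2N)^{-1/2}\sum_l(\bar\zeta_lz_l+\zeta_l\bar z_l).
$$
This gives $M_{2,\omega}(z)=|z|^2$, that is, $B^\top B=I$. It also shows that $M_{i,\omega}$ is free of $\omega$ for $i<k$, and that
$$
M_{k,\omega}(z)-M_{k,-\omega}(z)=4N(2N)^{-k/2}k!\,\operatorname{Re}\big(\bar\omega\,\Pi(z)\big).\tag{S2}
$$

Multiplication by $\gamma\in\mathcal Z_1$ is an isometry of $\mathbb C^k$ that permutes $\mathcal Z_\omega$. Hence the law of $U$ given $\gamma w$ is its law given $w$ with the coordinates permuted. The other two steps of the probe are symmetric in $\zeta$. Probes of $w$ and of $\gamma w$ therefore have the same law.

*Step 2: what probes reveal.* Consider an $\omega$-probe of $W_{[v]}$. The vector $G=B^\top U$ is standard Gaussian, and $W_{[v]}=\lambda G+\sqrt{1-\lambda^2}\,G'$, with $G'$ standard Gaussian and independent of $(U,V,Y)$.

Let $h_\omega(G)=\mathbb E[\mathrm{He}_r(Y)\mid G]$, where $\mathrm{He}_r$ is the probabilists' Hermite polynomial. Then $\mathbb Eh_\omega^2\le r!$. Independence of the pairs gives, near the origin,
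$$
\mathbb E\big[e^{\langle z,G\rangle-|z|^2/2}\,e^{tY-t^2/2}\big]
=\exp\Big(\sum_{i,j\ge1}\frac{\kappa_{ij}}{i!\,j!}\,M_{i,\omega}(z)\,(\varepsilon t/\sqrt N)^j\Big).
$$
The exponents for $\omega$ and $-\omega$ vanish at $z=0$ and agree below degree $k$ in $z$. Subtract the two identities and extract the coefficient of $t^r/r!$. By (S2),
$$
\mathbb E\big[(h_\omega-h_{-\omega})(G)\,e^{\langle z,G\rangle-|z|^2/2}\big]=\beta\operatorname{Re}(\bar\omega\,\Pi(z))+O(|z|^{k+1}).
$$

The Taylor coefficients of the left side are the Hermite coefficients of $h_\omega-h_{-\omega}$. The polynomial $\operatorname{Re}(\bar\omega\Pi)$ is multilinear in the real coordinates, so it equals its Hermite counterpart. Thus $h_\omega-h_{-\omega}$ is $\beta\operatorname{Re}(\bar\omega\Pi)$ plus Hermite components of degree above $k$. Their total $L^2$ norm is at most $2\sqrt{r!}$.

Conditioning on $W_{[v]}$ multiplies the component of degree $i$ by $\lambda^i$. For probes $Y_\omega$ and $Y_{-\omega}$, therefore,
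$$
\mathbb E[\mathrm{He}_r(Y_\omega)-\mathrm{He}_r(Y_{-\omega})\mid W]=\beta\lambda^k\operatorname{Re}\big(\bar\omega\,\Pi(W_{[v]})\big)+\mathcal E,\qquad \mathbb E\,\mathcal E^2\le4\,r!\,\lambda^{2k+2}.
$$
Average $T'$ such differences and divide by $\beta\lambda^k$. The mean squared conditional bias is at most $4r!\lambda^2/\beta^2$. The mean conditional variance is at most $2r!/(T'\beta^2\lambda^{2k})=2r!\lambda^2/\beta^2$.

Using $\omega=1$ and $\omega=\mathrm i$, we obtain an estimate of $\Pi(W_{[v]})$ with mean squared error at most $c_1\lambda^2$. Similarly, $T'$ readings of each coordinate of an anchor estimate $W_v$ with mean squared error at most $2/(T'\lambda^2)\le c_1\lambda^2$.

*Step 3: close matrices.* Let $s$ witness $\nu$-closeness, and put $\gamma_v=\exp(2\pi\mathrm i\,\ell_v(s)/q)$. Then $\gamma_v=1$ at the anchors, $\gamma_*=-1$, and $|\gamma_v-1|\le2\pi\nu$ at the outputs. Replacing $W$ by $\gamma W$ multiplies each $W_{[v]}$ by an element of $\mathcal Z_1$.

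Let $\mathbf Y$ be the whole visible vector, and let $Q_w$ be its law given $W=w$. By Step 1, the product laws $Q_w$ and $Q_{\gamma w}$ differ only in the output readings. Since $\mathbb E|W_v|^2=2$ and $\lambda^2\le1/2$,
$$
\mathbb E\,\mathrm{KL}(Q_W\|Q_{\gamma W})\le 2mT_0\lambda^2(2\pi\nu)^2=\frac{2^{14}\pi^2\nu^2m^3}{\varepsilon^2}\le2\varepsilon^2 .
$$
The rotation preserves the law of $W$ and flips $F$. So $(-F,\mathbf Y)$ has the law of $(F,\mathbf Y')$ with $\mathbf Y'\sim Q_{\gamma W}$. Pinsker's inequality and (3) give $\operatorname{mse}(\mathbf Y)\ge1-\varepsilon$. Hence $\Psi_1^{\rm vis}\ge1-\varepsilon$.

*Step 4: far matrices.* Let $\theta_v\in\mathbb R/\mathbb Z$ be the phase of $W_v$, measured in turns. Put $\chi=2kqd\eta=\varepsilon/(64d)$. The following five events hold together with probability at least $1-\varepsilon$.

1. The coalition contains at least $T_0'$ members of each of the $2m$ output batches, and at least $T'$ members of each of the at most $6n_0$ other batches. This fails with probability at most $\varepsilon/2$. The coalition is independent of $X$, and below we use exactly these numbers of members.
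2. At each output, the estimate of $W_v$ formed by averaging the readings and dividing by $\lambda$ is within $|W_v|/8$ of $W_v$. Its error is independent Gaussian noise with variance $\sigma^2\le1/(T_0'\lambda^2)$ per coordinate. A ratio of two i.i.d. exponential variables has distribution function $x/(1+x)\le x$. So this event fails with probability at most $64m\sigma^2\le\varepsilon/4$.
3. Every site has $|W_v|^2\ge u$. This fails with probability at most $n_0u/2=\varepsilon/16$.
4. Each of the at most $2n_0$ estimates of Step 2 has error at most $\eta u^{k/2}$. By (S1) and Markov's inequality, this fails with probability at most $\varepsilon/16$.
5. The phase $\theta_*$ is farther than $2\chi$ from $\pm1/4$. This fails with probability $8\chi\le\varepsilon/8$.

A relative error $x<1$ in a complex number changes its phase by at most $x/4$. On these events we therefore know each output phase within $1/32$, and each anchor phase within $\eta$. For each derived site we also know the phase of $\Pi(W_{[v]})$ within $\eta$. That phase is $\sum_{v'}\theta_{v'}-\theta_v$, with the sum over the parents of $v$.

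Call a phase vector *admissible* if it matches all these estimates within the stated tolerances. The true vector $\theta$ is admissible. Let $\theta+\Delta$ be any admissible vector, and let $\Delta_{\rm in}$ be the restriction of $\Delta$ to the inputs.

The ground sites have $\|\Delta_v\|\le2\eta$. Each step of a chain therefore adds an error of at most $2\eta(k-2)$, and
$$
\|\Delta_v-\ell_v(\Delta_{\rm in})\|\le\chi\qquad\text{for every site }v.
$$
The anchor with form $qs_j$ gives $\|q\Delta_j\|\le2\chi$. Thus $\Delta_j=(s_j+e_j)/q$, with $s_j$ an integer and $|e_j|\le2\chi$. The entries of $A$ are at most $q$, so the outputs give
$$
\|As/q\|\le\tfrac1{16}+\chi+2d\chi<\tfrac14 .
$$
As $A$ is far, $s\equiv0$ modulo $q$. Hence $\|\Delta_*\|\le\chi+|e_1|/2\le2\chi$.

Predict $F=1$ if some admissible vector has target phase in $[-1/4,1/4]$, and predict $F=-1$ otherwise. On the five events this prediction is correct. Hence $\Psi_1^{\rm vis}\le4\varepsilon$.

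*Step 5: masking.* We claim that
$$
\Psi_1^{\rm vis}-2\varepsilon\le\Psi_1\le\Psi_1^{\rm vis}.\tag{S3}
$$
The argument uses only that the masks are fresh and that each hidden variable has second moment one. The visible part $\mathbf Y_S$ of a Shapley coalition is selected by the Shapley law of the visible model. This gives the upper bound.

For the lower bound, note that $L\ge1/\tau$, and that the first $1/\tau$ masks in (4) have weights at least $\tau/2$. They all belong to $S$ with probability less than $\tau$. So, with probability at least $1-\varepsilon$, every hidden $H$ has such a mask $R_H$ outside $S$.

Fix a coalition with this property. Then $X_S$ is a function of $\mathbf Y_S$, the other masks, and the variables $R_H+\delta_HH$, where $0<\delta_H\le2\tau$. The other masks are independent of $F$, $\mathbf Y_S$ and these variables, so they carry no information.

Replace every $R_H+\delta_HH$ by the pure noise $R_H$. The two joint laws with $(F,\mathbf Y_S)$ have divergence at most $2\tau^2n_H$, and hence total variation at most $\tau\sqrt{n_H}$. Since $n_H\ge16$, inequality (2) gives $\operatorname{mse}(X_S)\ge\operatorname{mse}(\mathbf Y_S)-\varepsilon$. This proves (S3).

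*Step 6: merging vines.* Let $X_I$ and $X_J$ be simplified vines that are conditionally independent given $X_{I\cap J}$. Suppose that $I\cap J$ is a node of both, and that the nodes inside it form the same vine in both. We claim that $X_{I\cup J}$ is a simplified vine extending both, with independence on all new edges.

Choose chains of nodes
$$
I\cap J=I_0\subset I_1\subset\dots\subset I,\qquad I\cap J=J_0\subset J_1\subset\dots\subset J,
$$
in which each node is an endpoint of the next. For $i,j\ge1$, add the edge $I_i\cup J_j$ joining $I_{i-1}\cup J_j$ and $I_i\cup J_{j-1}$. These two share the endpoint $I_{i-1}\cup J_{j-1}$, so the proximity condition holds.

On the nodes of any size up to $|I_0|$, the graph is a union of two trees meeting in a subtree. On the nodes of size $|I_0|+l$, with $l\ge1$, the two old trees are disjoint. The new edges form a path through the sets $I_i\cup J_{l-i}$. This path meets each old tree that exists at that level in exactly one vertex. Every level is therefore a tree.

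A new edge pairs a variable in $I\setminus J$ with one in $J\setminus I$, given a superset of $I\cap J$. Its pair-copula is thus independence, which proves the claim. No new node lies inside $I$ or inside $J$, so the operation can be iterated.

*Step 7: the vine representation.* Let $\mathbf W$ be the group of features representing $W$, including $X_1$. For each probe, let $\mathbf U$ and $\mathbf V$ be the groups representing $U$ and $V$. Each visible variable is a group by itself. The groups form a Markov tree. It has a branch $\mathbf W-\mathbf U-\mathbf V-Y$ for each probe, and a branch $\mathbf W-Y$ for each reading.

Order each group with its carriers first, counting $X_1$ as a carrier. The masks follow, and those of each carrier appear in the order $R_1,\dots,R_L$. The variables represented in one group are independent standard normals. So the group is a Gaussian D-vine. By (4), its parameter is exactly $\tau$ between a carrier and each of its own masks, and zero elsewhere.

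Call the union of two adjacent groups a *block*. Give it the D-vine whose order is that of the first group followed by the reverse order of the second. All blocks other than the blocks $(\mathbf U,\mathbf V)$ are nondegenerate Gaussian. In a block $(\mathbf U,\mathbf V)$, consider an edge with one end in each group.

- If one end is a mask, its carrier lies outside the interval spanned by the edge. The mask is independent of the rest of that interval, so the pair-copula is independence.
- If the ends are $\widetilde U_\zeta$ and $\widetilde V_{\zeta'}$, the conditioning set contains all masks of the block. Given these, each carrier is an increasing affine function of its hidden variable. The pairs $(U_\zeta,V_\zeta)$ are independent. So the pair-copula is $C$ if $\zeta=\zeta'$, and independence otherwise.

Adding the blocks one at a time by Step 6 shows that the law lies in $\mathcal V(C)$.

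*Step 8: size and rounding of the parameters.* For a Gaussian D-vine with correlation matrix $\Sigma$, we have (Joe, 2006)
$$
\det\Sigma=\prod_{\text{edges}}(1-\rho_{ab|D}^2),\qquad
\Sigma_{ab}=\Sigma_{aD}\Sigma_{DD}^{-1}\Sigma_{Db}+\rho_{ab|D}\,\sigma_{a|D}\,\sigma_{b|D},\tag{S4}
$$
where $\sigma_{a|D}$ is a residual standard deviation.

In a Gaussian block, the product of $1-\rho^2$ over the edges between the two groups equals $\det\Sigma$ divided by the two group determinants. This ratio is invariant under invertible linear maps within groups. It therefore equals $(1-\lambda^2)^{2k}$, $1-\varepsilon^2$ or $1-\lambda^2$, according to the block. All three are at least $1-\varepsilon^2$, so every parameter has $|\rho|\le\varepsilon$.

Only these between-group parameters can be irrational. Since $\delta\ge\tau^2/2$, each Gaussian block has least eigenvalue at least an inverse polynomial. Its parameters can therefore be computed to any polynomial number of digits in polynomial time. Replace them by such rational approximations in $[-\varepsilon,\varepsilon]$, and call the resulting vine $P_A$.

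Rounding changes neither the law of any group nor any block $(\mathbf U,\mathbf V)$. By Step 6, $P_A$ is the same Markov tree with perturbed Gaussian blocks. Its total-variation distance from the unrounded law is at most the sum of the distances between corresponding blocks.

In the recursion (S4), an error grows by at most a polynomial factor per tree, as long as it stays small relative to the least eigenvalue. Polynomially many digits therefore make the total distance at most $\varepsilon/4$. By (2), rounding changes $\Psi_1$ by at most $\varepsilon$. Together with Steps 3–5, this gives $\Psi_1(P_A)\le5\varepsilon$ for far matrices and $\Psi_1(P_A)\ge1-4\varepsilon$ for close ones. $\square$

## S2 Proof of Theorem 2

*Step 1: a chain of near-copies.* Fix a rational $\rho\in(0,1)$. A *$\rho$-copy* of a centered Gaussian vector $Z$ is $\rho Z+\sqrt{1-\rho^2}\,\widetilde Z$, where $\widetilde Z$ is a fresh vector with the law of $Z$.

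List the visible variables as $Y_1,\dots,Y_J$. Start with $W^0=W$, and generate $Y_j$ from $W^{j-1}$ instead of from $W$. If $Y_j$ is a reading, let $W^j$ be a $\rho$-copy of $W^{j-1}$.

If $Y_j$ is a probe, write
$$
U_\zeta=g(V_\zeta,\xi_\zeta),\qquad W^{j-1}=\Lambda U+\Xi .
$$
Here $g$ is the inverse $h$-function on the normal scale, which is strictly increasing in its second argument. The term $\Lambda U$ is the linear regression of $W^{j-1}$ on $U$, and $\Lambda$ has operator norm $\lambda$. The vectors $(V,Y_j)$, $\xi$ and $\Xi$ are independent and Gaussian. Take $\rho$-copies $V',\xi',\Xi'$, and set
$$
U'_\zeta=g(V'_\zeta,\xi'_\zeta),\qquad W^j=\Lambda U'+\Xi' .
$$
Then $(W^j,U',V')$ has the law of $(W^{j-1},U,V)$.

Treat all coordinates of the $W^j,U,V,V',U'$ as hidden, except $X_1=\operatorname{Re}W^0_*$. Mask them as in Section 3.3, with the new value of $n_H$.

*Step 2: the D-vine.* Order the features in segments, with consecutive segments sharing a group $\mathbf W^j$. A reading gives the Gaussian segment $\mathbf W^{j-1},Y_j,\mathbf W^j$. A probe gives the segment
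$$
\mathbf W^{j-1},\ \mathbf U,\ \mathbf V,\ Y_j,\ \mathbf V',\ \mathbf U',\ \mathbf W^j .
$$
The masks of $\mathbf U$ and $\mathbf V$ face each other, as in Section S1, and so do those of $\mathbf V'$ and $\mathbf U'$. Call $(\mathbf V,Y_j,\mathbf V')$ the *core*.

Suppose the ends of an edge are not in a common segment. Then some $\mathbf W^j$ lies wholly between them, and the Markov property gives independence. The edges inside a probe segment fall into four cases.

- *Both ends lie in the core, or within two adjacent groups.* The core is Gaussian. The remaining blocks were treated in Step 7 of Section S1.
- *The ends lie in $\mathbf U$ and $\mathbf U'$.* If an end is a mask, it is independent of the rest of the interval. Otherwise the core and all masks of both groups are conditioned on. The carriers are then strictly increasing functions of the $\xi_\zeta$ and $\xi'_{\zeta'}$. The pair-copula is Gaussian with parameter $\rho$ if $\zeta=\zeta'$, and independence otherwise.
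- *The ends lie in $\mathbf W^{j-1}$ and $\mathbf W^j$.* Given the five middle groups, these two groups are jointly Gaussian with constant covariance. The pair-copula is a fixed Gaussian one.
- *All other edges carry independence.* The group $\mathbf U$ is independent of the core given $\mathbf V$. The group $\mathbf W^{j-1}$ is independent of the five middle groups given $\mathbf U$. The mirror statements hold for $\mathbf U'$ and $\mathbf W^j$.

The law therefore lies in $\mathcal D(C)$.

*Step 3: comparison with the visible model.* Let $\Phi$ be the standard normal distribution function. By Assumption 2, for small $a$,
$$
\mathbb E|\Phi(U_\zeta)-\Phi(U'_\zeta)|\le8a+2a^{-c}\sqrt{1-\rho}.
$$
Clipping both variables at $\pm R$ gives
$$
\mathbb E|U_\zeta-U'_\zeta|\le\sqrt{2\pi}\,e^{R^2/2}\,\mathbb E|\Phi(U_\zeta)-\Phi(U'_\zeta)|+2e^{-R^2/2}.
$$
Optimizing over $a$ and $R$ bounds this by $O((1-\rho)^{c'})$, for some $c'\in(0,1/2]$. Hence $\mathbb E|W^j-W^{j-1}|=O\big((N+n_0)(1-\rho)^{c'}\big)$.

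Both probes and readings begin with a Gaussian kernel. As a result, their laws at two values $w,w'$ are within $|w-w'|$ in total variation. Given the past, couple each $Y_j$ maximally with a draw from its kernel at $W^0$. These draws, together with $W^0$, follow the original visible model. The probability of any mismatch is at most
$$
\sum_j\mathbb E|W^{j-1}-W^0|=O\big(J^2(N+n_0)(1-\rho)^{c'}\big).
$$
An inverse-polynomial value of $1-\rho$ makes this at most $\varepsilon/4$. By (2), $\Psi_1^{\rm vis}$ changes by at most $\varepsilon$. Inequality (S3) applies as before.

*Step 4: rounding.* The parameters $\tau$ and $\rho$ are exact. Generate a probe segment in three stages: the core, then $(\mathbf U,\mathbf U')$, then $(\mathbf W^{j-1},\mathbf W^j)$. Rounding the other parameters leaves the second kernel and the law of every group unchanged.

The first and third kernels are Gaussian with polynomially conditioned covariances, and the third has a mean linear in $(\mathbf U,\mathbf U')$. Rebuild them from the rounded partial correlations by (S4), and do the same for the reading segments. Step 2 applies to the rebuilt kernels, so they generate the rounded D-vine.

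As in Step 8 of Section S1, polynomially many digits make the total-variation errors of the segments sum to at most $\varepsilon/4$. The accumulated error in $\Psi_1$ is at most $6\varepsilon$ in either case of (5). $\square$

## S3 Proof of Theorem 3

Apply Theorem 1 or Theorem 2 with $\varepsilon$ small in terms of $\varepsilon_0$, and with $m,q$ as in Assumption 3.

*Step 1: the two laws of $A$.* Let $A$ be uniform and $s\ne0$. The coordinates of $As/q$ are independent and uniform on a subgroup of $\mathbb R/\mathbb Z$ containing $1/2$. Each is at distance less than $1/4$ from zero with probability at most $1/2$. So $A$ is far except with probability at most $q^d2^{-m}=q^{-d}$.

For $A=[A's'+e\mid A']$, take $s=(1,-s')$, so that $As=e$. With probability tending to one, $\|e/q\|\le d^{-2}\log d$. Since $\nu\asymp(d\log d)^{-3/2}$, the matrix is then $\nu$-close for large $d$.

*Step 2: estimators and intervals.* An estimator as in (a), thresholded at $1/2$, distinguishes the two laws with advantage at least $1/3-o(1)$. This contradicts Assumption 3.

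An interval as in (b) meets $[1-6\varepsilon,1]$ with probability at least $1-\alpha-o(1)$ under the planted law. By Assumption 3, the same holds under the uniform law. Under the uniform law it also meets $[0,6\varepsilon]$ with probability at least $1-\alpha-o(1)$. Its expected length, averaged over uniform $A$, is thus at least $(1-12\varepsilon)(1-2\alpha)-o(1)$.

*Step 3: regressions and samplers.* Clip $\hat v$ to $[-1,1]$, which cannot increase its error. Put $\mu(A)=\mathbb E[F\hat v]=\mathbb E[v_S\hat v]$ under $P_A$. Unconditional simulation estimates $\mu(A)$ to any fixed accuracy in polynomial time.

By (1), $\mathbb Ev_S^2=1-\Psi_1$. So $\mu(A)\le\sqrt{6\varepsilon}$ whenever $A$ is close. Assumption 3 then forces $\mu(A)\le2\sqrt{6\varepsilon}$ for all but a vanishing fraction of uniform matrices. For a far matrix with this property,
$$
\mathbb E(\hat v-v_S)^2\ge\mathbb Ev_S^2-2\mu(A)\ge1-6\varepsilon-4\sqrt{6\varepsilon}.
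$$

For a sampler with mean total-variation error $\bar e$, let $\hat v$ be the sign of the sampled first coordinate. Then $\mu(A)\ge\mathbb Ev_S^2-2\bar e$. The same argument gives $2\bar e\ge1-6\varepsilon-2\sqrt{6\varepsilon}$ for some far matrix. $\square$

## S4 Proof of Theorem 4

*Step 1: importance resampling.* Given $x_S$, draw $J$ proposals from $P_G(\cdot\mid x_S)$. Select one with probability proportional to $dP/dP_G$, choosing arbitrarily if all weights vanish. Let $r_S$ be the ratio of the conditional densities of $P$ and $P_G$.

By Jensen's inequality, the output has density at least $Jr_S/(r_S+J)$ relative to the proposal law. The chain rule and the bound $x\log x\ge-1$ give $\mathbb E_P\log_+r_S\le D_0+1$. The mean total-variation error is therefore at most
$$
\mathbb E_P\frac{r_S}{r_S+J}\le J^{-1/2}+P(r_S>\sqrt J)\le J^{-1/2}+\frac{2(D_0+1)}{\log J}.
$$
If $X'$ is a conditional redraw of $X$ given $X_S$, then $V(S)=-\frac12\mathbb E(f(X)-f(X'))^2$. Take $J=e^{O((D_0+1)/\varepsilon_0)}$. Averaging the resulting estimates of $V(S\cup\{j\})-V(S)$ over $O(\varepsilon_0^{-2})$ draws of $(S,X)$ proves (a).

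*Step 2: padding.* Let $P_A$ from Theorem 1 have $p_0$ features. Replacing every copy of $C$ by independence gives a Gaussian law $P_G$. It has the same group laws as $P_A$, and differs only in the blocks $(\mathbf U,\mathbf V)$. Hence $\mathrm{KL}(P_A\|P_G)$ equals the number of copies of $C$ times the divergence of $C$ from independence. When the latter is finite, this is $O(p_0)$.

Append independent standard normal features to both laws, using Step 6 of Section S1. All new edges carry independence, so the vine is truncated at level $p_0$. The divergence, the regressions $v_S$ and the importance $\Psi_1$ are unchanged. A total of $p=O(p_0+p_0^{1/\gamma})$ features meets both restrictions in (b), and the reduction remains polynomial. $\square$
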